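\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ol}{\rho_{\mathrm{ol}}}
\newcommand{\cl}{\rho_{\mathrm{cl}}}
\newcommand{\mc}{\rho_{\mathrm{mc}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Sharp Factor of Two for Closed-Loop Integrated Sensing and Communication with a Rate-Limited Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Boche, Oechtering and Skoglund studied integrated sensing and communication (ISAC) with a helper that describes the channel state to the sender. Their helper rate is the sum of the rates of an early and a late description, and their encoder does not use the feedback. This paper determines how much can be saved if it does, for finite alphabets, an informed decoder and perfect feedback. We prove a single-letter outer bound for closed-loop codes in which a maximum replaces the sum. Hence the helper rate never falls below half of the open-loop lower bound, which is the exact open-loop rate for lossless sensing. The factor two is best possible at every Hamming distortion $D<1$. On explicit channels with state entropy $2L$, and at every message rate $R\le L$, the optimal helper rate is $R+(1-D)L$ in open loop and $\max\{R,(1-D)L\}$ in closed loop, up to $O(\log L)$ bits. For lossless sensing, the new bound becomes asymptotically tight when a growing key component is attached to any channel, and feedback strictly helps on the binary fading channel at all rates strictly between zero and capacity.
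\end{abstract}

\section{Introduction}

Feedback does not increase the capacity of a discrete memoryless channel. In the basic memoryless ISAC model, the sender needs the echo to estimate the state, but gains nothing by adapting its inputs to it \cite{kobayashi,sturma}. It is therefore natural to use open-loop encoders in extensions of this model.

Chen, Boche, Oechtering and Skoglund \cite{chen} do so for ISAC with a rate-limited helper that knows the state noncausally. Their central finding is a tradeoff in timing. A description decoded before the transmission improves communication, but it cannot be compressed against the echo. A description decoded afterwards is cheaper, but comes too late for the encoder. For an informed decoder and perfect feedback, they give inner and outer bounds in which the two rates add. These bounds meet when the state must be recovered losslessly. They also meet when the helper is told the message at the end of the block.

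We keep this system and allow the encoder to use the feedback that already reaches the sender. This enlarges the class of codes in \cite{chen}, so our results do not contradict the converse proved there. They show how far its rates can be improved without any new link. Our main results are an outer bound, which limits the saving to one half of the rate in that converse, and a family of channels on which the saving approaches one half. On these channels the timing tradeoff disappears, because the same helper bits serve first the encoder and then the estimator. At a fixed helper rate and distortion, the message rate grows by an unbounded factor. This happens although feedback is useless for each of the two tasks alone.

The two separate tasks have been studied before. Communication with a rate-limited helper and an informed decoder was solved in \cite{rosenzweig}. Sensing without a message is the side information vending machine of \cite{permuter}, where the value of adaptive actions was raised as a question. Adaptive actions were later studied in \cite{choudhuri}, and we do not claim the zero-rate case of our bound as new. A different feedback gain, for an encoder with one-step state lookahead and no sensing task, was recently proved in \cite{gorle}.

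The lossless problem also resembles Shannon's two-way channel \cite{shannon}, with the state as a second terminal that cannot adapt and has a prescribed distribution. Adaptation is known to help on some two-way channels \cite{dueck,schalkwijk}, and the lossless case of our outer bound is a one-sided analogue of the bound in \cite{zhang}. Our code borrows the masking step of precomputed oblivious transfer \cite{beaver} and applies it to linear forms, as in oblivious polynomial evaluation \cite{naor}. The converse for the example uses the spectral estimate behind the inner-product extractor \cite{chor}. Small input correlations, which we use for the binary channel, were used to prove feedback gains for multiple-access channels in \cite{kosut}. We know of no earlier closed-loop bound for the model of \cite{chen}.

Section \ref{sec:models} states the model and the main results, and Section \ref{sec:examples} gives two applications. Sections \ref{sec:ach} and \ref{sec:converse} contain the coding schemes and the converses for the main results. Section \ref{sec:appproofs} proves the applications.

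\section{Models and Results}\label{sec:models}

All alphabets are finite and logarithms have base two. We write $S_i^j=(S_i,\dots,S_j)$ and $S^j=S_1^j$. The notation $A-B-C$ denotes a Markov chain, $\mathbb{I}\{\cdot\}$ an indicator, and $H_b$ the binary entropy function.

\subsection{Models}

The states $S^n$ are i.i.d.\ with law $P_S$, and the channel $P_{Y|XS}$ is memoryless. The message $M$ is uniform and independent of $S^n$. The distortion measure is $d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$.

\begin{definition}
An $(n,R,R_f)$ closed-loop code has a message set $[1:2^{nR}]$ and consists of
\begin{itemize}
\item a helper that maps $S^n$ to an index $M_f\in[1:2^{nR_f}]$,
\item encoders that map $(M,M_f,Y^{i-1})$ to $X_i$, for $i=1,\dots,n$,
\item a decoder that maps $(Y^n,S^n)$ to $\hat M$, and
\item an estimator that maps $(M,M_f,Y^n)$ to $\hat S^n$.
\end{itemize}
The code is open-loop if no $X_i$ depends on $Y^{i-1}$.
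\end{definition}

\begin{definition}
A triple $(R,R_f,D)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code with message rate at least $R-\epsilon$ and helper rate at most $R_f+\epsilon$ satisfies
\[
\Pr\{\hat M\ne M\}\le\epsilon,\qquad \frac1n\sum_{i=1}^n\E[d(S_i,\hat S_i)]\le D+\epsilon .
\]
The least achievable $R_f$ is denoted by $\cl(R,D)$ for closed-loop codes and by $\ol(R,D)$ for open-loop codes. It is $\infty$ if no $R_f$ is achievable. \emph{Lossless sensing} means Hamming distortion with $D=0$, and in that case we omit the argument $D$.
\end{definition}

Open-loop codes are those of \cite[Sec.~II-C]{chen}. Both achievable sets are closed, and both are convex by time sharing.

\subsection{The Open-Loop Bounds}

Consider the triples that satisfy
\begin{equation}\label{eq:olregion}
\left\{\begin{aligned}
R&\le I(X;Y|S,V_{11}),\\
R_f&\ge I(V_{11};S)+I(V_{12};S|X,Y,V_{11}),\\
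D&\ge \E[d(S,h(X,Y,V_{12}))]
\end{aligned}\right.
\end{equation}
for some function $h$ and some distribution
\begin{equation}\label{eq:olpmf}
P_SP_{V_{11}|S}P_{X|V_{11}}P_{V_{12}|SXV_{11}}P_{Y|XS}.
\end{equation}
Let $\rho^*(R,D)$ be the least $R_f$ such that $(R,R_f,D)$ lies in the closure of this set. We use the two parts of \cite[Corollary 1]{chen}:
\begin{enumerate}
\item A triple satisfying \eqref{eq:olregion} with $V_{12}-(S,V_{11})-X$ is achievable in open loop.
\item $\ol(R,D)\ge\rho^*(R,D)$.
\end{enumerate}
The factorization printed in \cite[Eq.~(21)]{chen} omits the chain $X-V_{11}-S$ contained in \eqref{eq:olpmf}. The converse in \cite[Sec.~V-A]{chen} does give this chain: its $V_{11}$ consists of $M_f$ and the time index, and $X^n$ is a function of $M_f$ and the independent message. We use this tighter form throughout. It is also the form attained by the scheme of \cite[Sec.~II-E]{chen}, in which the helper learns the message at the end of the block.

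For lossless sensing, take $V_{12}=S$ in the first part and apply Fano's inequality in the second. This gives
\begin{equation}\label{eq:lossless}
\ol(R)=\rho^*(R)=H(S)-\max\{I(S;Y|X,V):\ I(X;Y|S,V)\ge R\},
\end{equation}
where the maximum is over $P_SP_{V|S}P_{X|V}P_{Y|XS}$. By the support lemma, $|\mathcal V|\le|\mathcal S|+2$ suffices. The pairs of mutual informations in \eqref{eq:lossless} therefore form a compact set, and no closure is needed.

\subsection{Main Results}

\begin{theorem}\label{thm:outer}
Every triple achievable by closed-loop codes lies in the closure of the set of triples satisfying
\begin{equation}\label{eq:clregion}
\left\{\begin{aligned}
R&\le I(X;Y|S,V_{11}),\\
R_f&\ge \max\{I(V_{11};S),\ I(X;S)+I(V_{12};S|X,Y)\},\\
D&\ge \E[d(S,h(X,Y,V_{12}))]
\end{aligned}\right.
\end{equation}
for some function $h$ and some distribution
\begin{equation}\label{eq:clpmf}
P_SP_{V_{11}|S}P_{X|V_{11}}P_{V_{12}|SX}P_{Y|XS}.
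\end{equation}
\end{theorem}

\emph{Discussion of the two terms:} The first term in the maximum is the helper rate for communication alone \cite{rosenzweig}. The second is the rate for sensing alone \cite{permuter}. They are coupled only through $P_{X|S}$. Without a distortion constraint, the open-loop inner bound with constant $V_{12}$ meets Theorem \ref{thm:outer}. At $R=0$, it does so with $V_{11}=X$. Feedback can thus help only when both tasks are present.

\begin{corollary}\label{cor:two}
For every channel, every distortion measure and all $(R,D)$,
\[
\cl(R,D)\ge\tfrac12\rho^*(R,D).
\]
For lossless sensing, $\frac12\ol(R)\le\cl(R)\le\ol(R)$, and $\ol(R)-\cl(R)\le\frac12H(S)$ whenever these rates are finite.
\end{corollary}

\begin{proof}
A distribution of the form \eqref{eq:clpmf} also has the form \eqref{eq:olpmf}. Under it,
\[
I(V_{12};S|X,Y,V_{11})=H(V_{12}|X,Y,V_{11})-H(V_{12}|S,X)\le I(V_{12};S|X,Y).
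\]
So if $(R,R_f,D)$ satisfies \eqref{eq:clregion}, then $(R,2R_f,D)$ satisfies \eqref{eq:olregion}. The lossless statements follow from \eqref{eq:lossless}, which also shows that a finite $\ol(R)$ is at most $H(S)$.
\end{proof}

We next show that the constant $\frac12$ cannot be raised. Let $q\ge3$ be a prime power, $m=q-1$ and $L=m\log q$. Write $\langle\cdot,\cdot\rangle$ for the standard bilinear form on $\mathbb F_q^m$. The \emph{inner-product channel} has state $S=(A,K)$, where $A$ and $K$ are independent and uniform on $\mathbb F_q^m$. Thus $H(S)=2L$. Its input is $X=(J,B,U)\in\mathbb F_q^m\times\mathbb F_q\times\mathbb F_q^m$, and its output is
\begin{equation}\label{eq:channel}
Y=\big(A,\ \langle K,U\rangle,\ \tilde J\,\big),\qquad
\tilde J=\begin{cases}J,&\text{if }B=\langle A,J\rangle,\\ \mathsf e,&\text{otherwise,}\end{cases}
\end{equation}
where $\mathsf e$ is an erasure symbol. The data $J$ pass only if $B$ is matched to the current $A$. The echo then shows all of $A$, but only one linear measurement of $K$. The distortion is $d(s,\hat s)=\mathbb I\{s\ne\hat s\}$.

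\begin{theorem}\label{thm:example}
For the inner-product channel and all $0\le R\le L$ and $0\le D\le1$,
\begin{align}
R+(1-D)L-11\log q&\le\rho^*(R,D)\le\ol(R,D)\le R+(1-D)L,\label{eq:exol}\\
\max\{R,(1-D)L\}-9\log q&\le\cl(R,D)\le\max\{R,(1-D)L\}.\label{eq:excl}
\end{align}
\end{theorem}

\emph{Sketch of the achievability:} An open-loop helper must disclose $A$ in advance, since it does not know which form $\langle A,J\rangle$ the sender will need. The echo then repeats this information. A closed-loop helper sends $A_i+K_{i-1}$ instead. At time $i-1$, the sender measures $K_{i-1}$ in the direction of its next data vector $J_i$, and so unmasks only $\langle A_i,J_i\rangle$. When the echo later reveals $A_i$, the same helper symbol yields $K_{i-1}$.

Since $\log q=L/(q-1)$, letting $q\to\infty$ at $R=(1-D)L$ gives the following.

\begin{corollary}\label{cor:sharp}
Fix a Hamming distortion $D\in[0,1)$. The supremum of $\rho^*(R,D)/\cl(R,D)$ over all channels and rates with $0<\cl(R,D)<\infty$ equals $2$. For lossless sensing, the constant in $\ol(R)-\cl(R)\le\frac12H(S)$ is also best possible.
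\end{corollary}

\begin{remark}
There is no corresponding constant for the message rate. At distortion $D<1$ and helper rate $(1-D)L$, and for large $q$, open-loop codes for \eqref{eq:channel} carry at most $11\log q$ bits per use. Closed-loop codes carry $(1-D)(q-1)\log q$ bits per use.
\end{remark}

\section{Examples and Applications}\label{sec:examples}

This section concerns lossless sensing. It shows that the gain is not special to the channel \eqref{eq:channel}.

\subsection{An Arbitrary Channel with a Key Component}

Take any base channel $P_{Y_0|X_0A}$ with state $A\sim P_A$. Let $C_0=\max_{P_{X_0|A}}I(X_0;Y_0|A)$, and for $0\le R\le C_0$ let
\begin{equation}\label{eq:mc}
\mc(R)=H(A)-\max_{P_{X_0|A}}\{I(A;Y_0|X_0):\ I(X_0;Y_0|A)\ge R\}.
\end{equation}
To interpret this quantity, note that $H(A)-I(A;Y_0|X_0)=I(X_0;A)+H(A|X_0,Y_0)$. A helper that knew the message \emph{before} the block could spend the first term to select a suitable codeword for that message, and the second on a Slepian--Wolf description.

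The \emph{$N$-key extension} of the base channel has state $(A,K)$, where $K=(K(u))_{u\in\mathbb Z_N}$ is uniform on $\mathbb Z_N^N$ and independent of $A$. Its input is $(X_0,B,U)$ with $B,U\in\mathbb Z_N$. Its output is $(Y_0,Y_1)$, where $Y_1=B+K(U)\bmod N$. The added component contributes $\log N$ to the message rate and leaves $(N-1)\log N$ bits of the state unobserved. A superscript $(N)$ refers to the extension.

\begin{theorem}\label{thm:key}
For every base channel and every $0\le R<C_0$, under lossless sensing,
\begin{align}
\ol^{(N)}(R+\log N)-(N-1)\log N&=\ol(R)\qquad\text{for all }N,\label{eq:keyol}\\
\lim_{N\to\infty}\Big[\cl^{(N)}(R+\log N)-(N-1)\log N\Big]&=\mc(R).\label{eq:keycl}
\end{align}
The lower bound in \eqref{eq:keycl} holds for every $N$ and follows from Theorem \ref{thm:outer}.
\end{theorem}

Thus the key component only translates the open-loop tradeoff. In closed loop, it lets a helper that never sees the message approach the rate \eqref{eq:mc} on the base channel.

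\subsection{Binary Channel with Fading}

Consider the channel of \cite[Sec.~III-C]{chen},
\[
Y=(X\cdot S)\oplus Z,\qquad S\sim\mathrm{Bernoulli}(\tfrac12),\quad Z\sim\mathrm{Bernoulli}(p),\quad 0\le p<\tfrac12 .
\]
Its capacity is $C/2$, where $C=1-H_b(p)$.

\begin{theorem}\label{thm:binary}
For this channel under lossless sensing, $\cl(R)<\ol(R)$ for every $0<R<C/2$.
\end{theorem}

The proof shows that the gain is positive but gives no useful estimate of its size. Since $\rho^*$ is lower semicontinuous, it also follows that $\cl(R,D)<\rho^*(R,D)$ for each such $R$ and all sufficiently small Hamming distortions $D$.

\section{Achievability of Theorem \ref{thm:example}}\label{sec:ach}

\subsection{Open-Loop Scheme}

The helper sends $A_i$ for $i\le\lceil nR/L\rceil$ and $K_i$ for $i\le\lceil n(1-D)\rceil$. Whenever it knows $A_i$, the sender places $L$ message bits in $J_i$ and sets $B_i=\langle A_i,J_i\rangle$. The feedback reveals every $A_i$, so the estimator knows $S_i$ whenever $K_i$ was sent. This proves the upper bound in \eqref{eq:exol}.

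\subsection{Closed-Loop Scheme}

Let $t=\lceil n\max\{R/L,1-D\}\rceil$. The message is $(J_1,\dots,J_t)\in(\mathbb F_q^m)^t$. Put $K_0=0$ and $J_{t+1}=0$. The inputs after time $t$ are arbitrary.

\emph{Encoding at the helper:} The helper sends $C_i=A_i+K_{i-1}$ for $1\le i\le t$.

\emph{Encoding at the sender:} At time $i\le t$, the input is $(J_i,B_i,U_i)$ with
\[
U_i=J_{i+1},\qquad B_i=\langle C_i,J_i\rangle-\langle K_{i-1},J_i\rangle .
\]
The last term is zero for $i=1$. For $i>1$ it is the second component of $Y_{i-1}$, because $U_{i-1}=J_i$.

\emph{Decoding at the receiver:} We have $B_i=\langle A_i,J_i\rangle$. Hence $\tilde J_i=J_i$ for all $i\le t$, and decoding is error-free.

\emph{State estimation:} For $i<t$, the estimator reads $A_i$ and $A_{i+1}$ from the feedback and computes $K_i=C_{i+1}-A_{i+1}$. The distortion is at most $1-(t-1)/n\le D+1/n$.

The message rate and the helper rate both equal $tL/n$. This proves the upper bound in \eqref{eq:excl}.

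\begin{remark}
Each time slot may be replaced by a block of parallel copies. The encoder then needs feedback only at the end of each block, and the helper needs only the current and previous state blocks. The scheme therefore fits the multi-block schedule of \cite[Sec.~II-E]{chen}. The encoder uses only $\log q$ bits of feedback per channel use, and the rest is needed only by the estimator.
\end{remark}

\section{Converse Proofs}\label{sec:converse}

\subsection{Proof of Theorem \ref{thm:outer}}

Fix an $(n,R,R_f)$ closed-loop code. Represent $Y_i$ as a function of $(X_i,S_i,\Lambda_i)$, where the finite random variables $\Lambda_i$ are i.i.d.\ and independent of $(M,S^n)$. Define
\[
V_{11,i}=(M_f,S^{i-1},Y^{i-1}),\qquad V_{12,i}=(M,M_f,Y^{i-1},S_{i+1}^n,\Lambda_{i+1}^n).
\]
Since $\Lambda_i$ is independent of $(X_i,S_i,V_{11,i},V_{12,i})$, we have $Y_i-(X_i,S_i)-(V_{11,i},V_{12,i})$.

The pair $(M,Y^{i-1})$ is a function of $(M_f,S^{i-1})$ and $(M,\Lambda^{i-1})$, and the latter pair is independent of $S^n$. Hence
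\begin{equation}\label{eq:markov}
(M,Y^{i-1})-(M_f,S^{i-1})-S_i .
\end{equation}
This implies $X_i-V_{11,i}-S_i$. It also gives the first bound on the helper rate:
\begin{equation}\label{eq:c1}
nR_f\ge I(M_f;S^n)=\sum_{i}I(M_f,S^{i-1};S_i)=\sum_iI(V_{11,i};S_i).
\end{equation}

For the message rate, Fano's inequality gives, with $\delta_n\to0$ along any reliable sequence of codes,
\begin{align}
n(R-\delta_n)&\le I(M;Y^n|S^n)=\sum_i\big[H(Y_i|S^n,Y^{i-1})-H(Y_i|X_i,S_i)\big]\notag\\
&\le\sum_iI(X_i;Y_i|S_i,V_{11,i}).\label{eq:c2}
\end{align}
The last step holds because $(S_i,V_{11,i})$ is a function of $(S^n,Y^{i-1})$.

For the second bound on the helper rate, the independence of $M$ and $S^n$ gives
\begin{equation}\label{eq:c3}
nR_f\ge I(M,M_f;S^n)=nH(S)-I(S^n;Y^n|M,M_f)-H(S^n|M,M_f,Y^n).
\end{equation}
Since $(M,M_f,Y^{i-1})$ determines $X_i$,
\begin{equation}\label{eq:c4}
I(S^n;Y^n|M,M_f)=\sum_i\big[H(Y_i|M,M_f,Y^{i-1})-H(Y_i|X_i,S_i)\big]\le\sum_iI(S_i;Y_i|X_i).
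\end{equation}
We expand the last term of \eqref{eq:c3} backwards in time:
\begin{align}
H(S^n|M,M_f,Y^n)&=\sum_iH(S_i|M,M_f,Y^n,S_{i+1}^n)\notag\\
&\le\sum_iH(S_i|M,M_f,Y^i,S_{i+1}^n)
\overset{(a)}{=}\sum_iH(S_i|X_i,Y_i,V_{12,i}).\label{eq:c5}
\end{align}
Here $(a)$ holds because $\Lambda_{i+1}^n$ is independent of $(M,S^n,Y^i)$. From $(Y_i,V_{12,i})$ one can run the encoder and the channel forward and compute $Y_{i+1}^n$. Hence $\hat S_i$ is a function of $(Y_i,V_{12,i})$.

Let $Q$ be an independent uniform time index. Put $(S,X,Y)=(S_Q,X_Q,Y_Q)$, $V_{11}=(V_{11,Q},Q)$ and $V_{12}=(V_{12,Q},Q)$. Then \eqref{eq:c1} and \eqref{eq:c2} become $R_f\ge I(V_{11};S)$ and $R-\delta_n\le I(X;Y|S,V_{11})$. Since $I(S;Y|X,Q)\le I(S;Y|X)$, the bounds \eqref{eq:c3}--\eqref{eq:c5} give
\begin{equation}\label{eq:c6}
R_f\ge H(S)-I(S;Y|X)-H(S|X,Y,V_{12})=I(X;S)+I(V_{12};S|X,Y).
\end{equation}
The distortion of the code equals $\E[d(S,h(X,Y,V_{12}))]$ for a suitable $h$.

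None of these expressions involves both auxiliary variables. We may therefore make $V_{11}$ and $V_{12}$ conditionally independent given $(S,X)$ without changing any of them. The resulting distribution has the form \eqref{eq:clpmf}. Passing to the closure completes the proof. \qed

\subsection{Converse of Theorem \ref{thm:example}}

The following lemma says that data can pass through the channel \eqref{eq:channel} only to the extent that the uncertainty in $A$ has been removed.

\begin{lemma}\label{lem:incidence}
Let $A\in\mathbb F_q^m$ and $(J,B)\in\mathbb F_q^m\times\mathbb F_q$ be independent, with arbitrary laws $\alpha$ and $\beta$. Let $\tilde J$ be as in \eqref{eq:channel}. Then $H(A,\tilde J)\le L+8\log q$.
\end{lemma}

\begin{proof}
Consider the matrix with rows $a$, columns $(j,b)$ and entries $\mathbb I\{b=\langle a,j\rangle\}-1/q$. The inner product of rows $a$ and $a'$ is
\[
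|\{j:\langle a-a',j\rangle=0\}|-q^{m-1}.
\]
This is zero for $a\ne a'$ and at most $q^m$ for $a=a'$. The operator norm is thus at most $q^{m/2}$. For nonnegative functions $u$ and $w$, it follows that
\begin{equation}\label{eq:mixing}
\sum_{a,j,b}u(a)w(j,b)\,\mathbb I\{b=\langle a,j\rangle\}\le\frac{\|u\|_1\|w\|_1}{q}+q^{m/2}\|u\|_2\|w\|_2 .
\end{equation}

Call $(a,j,b)$ \emph{light} if $\alpha(a)\beta(j,b)<q^{-m-4}$, and \emph{heavy} otherwise. There are at most $q^{m+4}$ heavy triples. For $1\le r\le m+1$, let
\[
\mathcal A_r=\{a:\ q^{-r}<\alpha(a)\le q^{1-r}\}.
\]
The points outside these sets have total probability at most $q^mq^{-m-1}=1/q$. A light triple with $a\in\mathcal A_r$ has $\beta(j,b)<q^{r-m-4}$. Apply \eqref{eq:mixing} with $u=\alpha\,\mathbb I\{a\in\mathcal A_r\}$ and $w=\beta\,\mathbb I\{\beta<q^{r-m-4}\}$. These satisfy $\|u\|_2^2\le q^{1-r}\alpha(\mathcal A_r)$ and $\|w\|_2^2\le q^{r-m-4}$. Summing over $r$ gives
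\[
\Pr\{\tilde J\ne\mathsf e,\ (A,J,B)\text{ is light}\}
\le\frac1q+\sum_{r=1}^{m+1}\Big(\frac{\alpha(\mathcal A_r)}q+q^{-3/2}\sqrt{\alpha(\mathcal A_r)}\Big)\le\frac3q .
\]
The last step uses the Cauchy--Schwarz inequality and $m+1=q$.

Now distinguish three cases: an erasure, no erasure with a heavy triple, and no erasure with a light triple. In these cases $(A,\tilde J)$ takes at most $q^m$, $q^{m+4}$ and $q^{2m}$ values, respectively. Conditioning on the case yields
\[
H(A,\tilde J)\le\log3+L+4\log q+\frac3qL\le L+8\log q.\qedhere
\]
\end{proof}

Under both \eqref{eq:olpmf} and \eqref{eq:clpmf}, $A$ and $(J,B)$ are independent given $V_{11}$. Applying Lemma \ref{lem:incidence} for each value of $V_{11}$ gives
\begin{align}
R\le I(X;Y|S,V_{11})&\le\log q+H(\tilde J|A,V_{11})\notag\\
&\le9\log q+L-H(A|V_{11})=I(V_{11};A)+9\log q.\label{eq:e1}
\end{align}
Since $Y$ contains $A$, Fano's inequality applied to $K$ gives
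\begin{equation}\label{eq:e2}
H(S|X,Y,V_{12})\le1+DL\le\log q+DL .
\end{equation}

\emph{Open-loop bound:} Given $X$, the output is a function of $A$ and one field element. Hence $I(S;Y|X,V_{11})\le H(A|V_{11})+\log q$. Using $X-V_{11}-S$, the helper constraint in \eqref{eq:olregion} becomes
\begin{align*}
R_f&\ge H(S)-I(S;Y|X,V_{11})-H(S|X,Y,V_{11},V_{12})\\
&\overset{(a)}{\ge} I(V_{11};A)+(1-D)L-2\log q\\
&\overset{(b)}{\ge} R+(1-D)L-11\log q,
\end{align*}
where $(a)$ uses \eqref{eq:e2} and $(b)$ uses \eqref{eq:e1}.

\emph{Closed-loop bound:} The first term of the maximum in \eqref{eq:clregion} is at least $I(V_{11};A)\ge R-9\log q$. For the second term, use the identity in \eqref{eq:c6}, the bound $I(S;Y|X)\le L+\log q$, and \eqref{eq:e2}. They show that it is at least $(1-D)L-2\log q$.

All these inequalities pass to the closures. This proves the lower bounds in \eqref{eq:exol} and \eqref{eq:excl}. \qed

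\section{Proofs of Theorems \ref{thm:key} and \ref{thm:binary}}\label{sec:appproofs}

Both proofs use Shannon's device of coding over strategies \cite{shannon}.

\begin{lemma}\label{lem:strategy}
Let $V$ be a finite random variable jointly distributed with $S^\ell$. Let $T=(T_1,\dots,T_\ell)$ be a random tuple of maps $T_i:\mathcal Y^{i-1}\to\mathcal X$ with $T-V-S^\ell$, and use the inputs $X_i=T_i(Y^{i-1})$. Put
\begin{align}
I_{\rm c}&=H(Y^\ell|S^\ell,V)-\sum_iH(Y_i|X_i,S_i)=\sum_iI(X_i;Y_i|S^\ell,V,Y^{i-1}),\label{eq:Ic}\\
I_{\rm s}&=H(Y^\ell|T,V)-\sum_iH(Y_i|X_i,S_i)=\sum_iI(S_i;Y_i|T,V,Y^{i-1}).\label{eq:Is}
\end{align}
Then, for lossless sensing, $\cl(I_{\rm c}/\ell)\le H(S)-I_{\rm s}/\ell$.
\end{lemma}

\begin{proof}
Regard $\ell$ uses as one use of a memoryless channel with input $T$, state $S^\ell$ and output $Y^\ell$. An open-loop code for this channel is a closed-loop code for the original one. By the chain rule, $H(Y^\ell|T,S^\ell,V)=\sum_iH(Y_i|X_i,S_i)$. Hence $I_{\rm c}=I(T;Y^\ell|S^\ell,V)$ and $I_{\rm s}=I(S^\ell;Y^\ell|T,V)$, and the claim follows from \eqref{eq:lossless}.
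\end{proof}

\subsection{Proof of Theorem \ref{thm:key}}

\emph{Open loop:} In the extension, $H(Y|X,S)=H(Y_0|X_0,A)$ and $H(Y_1)\le\log N$. Therefore, for any $V$ with $V-(X,S)-Y$,
\begin{equation}\label{eq:k1}
\begin{aligned}
I(X;Y|S,V)&\le\log N+I(X_0;Y_0|A,V),\\
I(S;Y|X,V)&\le\log N+I(A;Y_0|X_0,V).
\end{aligned}
\end{equation}
The chain $X-V-S$ implies $X_0-V-A$. Conversely, any distribution for the base channel attains equality in \eqref{eq:k1} if $U$ is constant and $(B,K)$ is uniform and independent of $(A,V,X_0)$. Since $H(S)=H(A)+N\log N$, formula \eqref{eq:lossless} gives \eqref{eq:keyol}.

\emph{Closed-loop converse:} Suppose that $(R+\log N,R_f,0)$ is achievable. By Theorem \ref{thm:outer}, Fano's inequality and compactness, some $P_{X|S}$ satisfies $R+\log N\le I(X;Y|S)$ and $R_f\ge H(S)-I(S;Y|X)$. Applying \eqref{eq:k1} with constant $V$ gives $R_f\ge(N-1)\log N+\mc(R)$.

\emph{Closed-loop achievability:} Fix $P_{X_0|A}$. For large $N$, choose a map $\xi$ from $\mathbb Z_N$ onto the support of $X_0$ such that $\pi_N(x)=|\xi^{-1}(x)|/N$ tends to $P_{X_0}(x)$. Given $(A,X_0,Y_0)$, let $E$ be uniform on $\xi^{-1}(X_0)$. Then $X_0=\xi(E)$ and
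\[
H(E)=\log N-\epsilon_N,\qquad \epsilon_N=\sum_xP_{X_0}(x)\log\frac{P_{X_0}(x)}{\pi_N(x)}\to0 .
\]

For $2\le i\le\ell$, draw a table $(E_i(u))_{u\in\mathbb Z_N}$ with independent entries of law $P_{E|A}(\cdot|A_i)$. Let $V=(C_2,\dots,C_\ell)$, where
\[
C_i(u)=E_i(u)+K_{i-1}(u).
\]
The sender draws all $B_i$ and $U_i$ independently and uniformly, and uses a fixed $X_{0,1}$. At time $i\ge2$, it computes
\[
E_i^*=C_i(U_{i-1})-Y_{1,i-1}+B_{i-1}=E_i(U_{i-1})
\]
and sends $X_{0,i}=\xi(E_i^*)$. This defines $T$, and conditioning on $(T,V)$ is the same as conditioning on $(B^\ell,U^\ell,V)$.

We first evaluate $I_{\rm c}$. The pair $(S^\ell,V)$ determines the tables. Given this pair, $Y_{1,1},\dots,Y_{1,\ell}$ are uniform and independent of each other and of the base outputs, because of the $B_i$. The inputs $X_{0,i}$, $i\ge2$, are conditionally independent, and $X_{0,i}$ has the empirical law of $(\xi(E_i(u)))_u$. By \eqref{eq:Ic},
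\[
I_{\rm c}=\ell\log N+(\ell-1)I_N,
\]
where $I_N$ is the expected mutual information of the base channel in state $A_i$ under that empirical input law. The law of large numbers and continuity give $I_N\to I(X_0;Y_0|A)$.

We next bound $I_{\rm s}$. The keys make $V$ independent of the collection formed by $A^\ell$, the tables, $B^\ell$, $U^\ell$ and the base outputs. Hence, given $(T,V)$, the triples $(A_i,E_i^*,Y_{0,i})$, $i\ge2$, are independent copies of $(A,E,Y_0)$ and are independent of $Y_{0,1}$. Moreover, $(T,V,Y^\ell)$ determines every $E_i^*$. Thus
\[
H(Y^\ell|T,V)\ge H(Y_{0,1})+(\ell-1)\big(H(E)+H(Y_0|X_0)\big),
\]
and \eqref{eq:Is} gives $I_{\rm s}\ge(\ell-1)\big(\log N-\epsilon_N+I(A;Y_0|X_0)\big)$.

Letting $\ell\to\infty$ in Lemma \ref{lem:strategy} yields
\[
\cl^{(N)}(I_N+\log N)\le(N-1)\log N+H(A)-I(A;Y_0|X_0)+\epsilon_N .
\]
Take $R<R'<C_0$, and let $P_{X_0|A}$ attain $\mc(R')$. Then $I_N\ge R$ for large $N$, so the upper limit in \eqref{eq:keycl} is at most $\mc(R')$. Both mutual informations in \eqref{eq:mc} are concave in $P_{X_0|A}$. Hence $\mc$ is convex and nondecreasing, and so it is right-continuous on $[0,C_0)$. Letting $R'\downarrow R$ completes the proof. \qed

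\subsection{Proof of Theorem \ref{thm:binary}}

Let $c(x)=H_b\big(x(1-p)+(1-x)p\big)-H_b(p)$. This function is strictly concave on $[0,1]$ and smooth on $(0,1)$. It satisfies $c(0)=c(1)=0$ and has maximum $c(\frac12)=C$. Let $(V,X)$ attain \eqref{eq:lossless}, and put $a_v=P_{X|V}(1|v)$ and $b_v=P_{S|V}(1|v)$. Then
\[
I(X;Y|S,V)=\E[b_Vc(a_V)]\ge R,\qquad I(S;Y|X,V)=\E[a_Vc(b_V)]=1-\ol(R).
\]

Suppose that $\cl(R)=\ol(R)$. The function $\cl$ is convex, nondecreasing and finite on $[0,C/2]$, so it has a subgradient $\mu\ge0$ at $R$. Put $\Phi(a,b)=\mu bc(a)+ac(b)$. Every pair $(R',R_f')$ that is losslessly achievable in closed loop then satisfies
\begin{equation}\label{eq:support}
\mu R'+1-R_f'\le\mu R+1-\ol(R)\le\E[\Phi(a_V,b_V)].
\end{equation}
We construct a pair that violates \eqref{eq:support}.

\emph{Step 1: An interior value of $V$.} We claim that some $v_0$ of positive probability has $a_{v_0},b_{v_0}\in(0,1)$. Otherwise, one term of $b_vc(a_v)+a_vc(b_v)$ vanishes for each $v$, and so $R+1-\ol(R)\le C$. On the other hand, choose $x\in(\frac12,1)$ with $c(x)=2R$. Constant $V$ with $P_X(1)=x$ shows that $1-\ol(R)\ge xC$. Strict concavity gives $R=c(x)/2>(1-x)C$. Adding these two inequalities gives a contradiction, which proves the claim.

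Write $(a,b)=(a_{v_0},b_{v_0})$. Varying $a$ produces achievable pairs, so \eqref{eq:support} forces $\mu bc'(a)+c(b)=0$. By strict concavity and $c(0)=0$,
\begin{equation}\label{eq:gamma}
\gamma:=-\mu c'(a)-c'(b)=\frac{c(b)}b-c'(b)>0 .
\end{equation}

\emph{Step 2: The receiver does not know the sender's estimate.} Define
\[
f=(S-b)\,\mathbb I\{V=v_0\},\qquad g=\E[f|V,X,Y],\qquad\bar g=\E[g|V,S,Y],
\]
and put $\sigma=\E[g^2]$ and $\tau=\E[\bar g^2]$. Given $(V,S,Y)=(v_0,0,0)$, both values of $X$ have positive probability. For $X=0$ we have $g=0$. For $X=1$ we have
\[
g=\frac{bp}{bp+(1-b)(1-p)}-b<0 .
\]
Thus $g$ is not a function of $(V,S,Y)$, and $\tau<\sigma$.

\emph{Step 3: A strategy of length $\ell=k+1$.} Draw $(S_i,V_i)$, $i\le\ell$, i.i.d.\ from $P_{SV}$. For $i\le k$, draw $X_i$ from $P_{X|V}(\cdot|V_i)$. Let $f_i,g_i,\bar g_i$ be the functions of Step 2 evaluated at time $i$, and put
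\[
F=\prod_{i\le k}f_i,\qquad G=\prod_{i\le k}g_i,\qquad\bar G=\prod_{i\le k}\bar g_i .
\]
These variables are bounded by one in absolute value. By independence, $G=\E[F|V^k,X^k,Y^k]$ and $\bar G=\E[G|V^k,S^k,Y^k]$. Consequently,
\begin{equation}\label{eq:moments}
\E[F\bar G]=\E[FG]=\E[G^2]=\sigma^k,\qquad\E[\bar G^2]=\tau^k .
\end{equation}

Fix $\kappa>0$ and a small $\delta>0$. Generate a sign $\Omega\in\{-1,1\}$ from $(S^\ell,V^\ell)$ according to
\[
\Pr\{\Omega=\omega|S^\ell,V^\ell\}=\frac12\Big(1+\frac{\omega\delta Ff_\ell}{b(1-b)}\Big).
\]
The description in Lemma \ref{lem:strategy} is $(V^\ell,\Omega)$. Since $\E[f_\ell|V_\ell]=0$, the sign $\Omega$ is uniform and independent of $(V^\ell,S^k,X^k,Y^k)$. Given these variables and $\Omega$, the state $S_\ell$ is Bernoulli$(b+\delta\Omega F)$ if $V_\ell=v_0$, and Bernoulli$(b_{V_\ell})$ otherwise.

If $V_\ell=v_0$, the sender draws $X_\ell\sim\mathrm{Bernoulli}(a-\kappa\delta\Omega G)$. Otherwise it uses $P_{X|V}$. Making this draw in advance for each possible $y^k$ defines a strategy $T$ with $T-(V^\ell,\Omega)-S^\ell$.

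\emph{Step 4: The gain.} Given $(S^\ell,V^\ell,\Omega)$, the inputs $X^k$ have their original product law. Given $(T,V^\ell,\Omega)$, so do the states $S^k$. Hence the first $k$ terms of \eqref{eq:Ic} equal $I(X;Y|S,V)$, and the first $k$ terms of \eqref{eq:Is} equal $I(S;Y|X,V)$. The last terms change only on the event $V_\ell=v_0$.

On this event, $X_\ell$ is Bernoulli$(a-\kappa\delta\Omega\bar G)$ given $(S^\ell,V^\ell,\Omega,Y^k)$. Likewise, $S_\ell$ is Bernoulli$(b+\delta\Omega G)$ given $(T,V^\ell,\Omega,Y^k)$. Therefore
\[
\mu I_{\rm c}+I_{\rm s}=\ell\,\E[\Phi(a_V,b_V)]+P_V(v_0)\,\Delta,
\]
where
\[
\Delta=\mu\E\big[(b+\delta\Omega F)\,c(a-\kappa\delta\Omega\bar G)\big]+\E\big[(a-\kappa\delta\Omega G)\,c(b+\delta\Omega G)\big]-\Phi(a,b).
\]
Expand in $\delta$ with $\kappa$ and $k$ fixed. The linear terms vanish because $\Omega$ is an independent fair sign. By \eqref{eq:gamma} and \eqref{eq:moments},
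\[
\Delta=\delta^2\sigma^k\left[\kappa\gamma+\frac{a\,c''(b)}2+\frac{\mu\kappa^2b\,c''(a)}2\Big(\frac\tau\sigma\Big)^k\right]+O(\delta^3).
\]
Choose $\kappa$ so that the first two terms in the bracket have a positive sum. Since $\tau<\sigma$, we can then choose $k$ so that the whole bracket is positive. For sufficiently small $\delta$, we obtain $\Delta>0$. The pair $(I_{\rm c}/\ell,\,1-I_{\rm s}/\ell)$ is achievable by Lemma \ref{lem:strategy} and violates \eqref{eq:support}. \qed

\section{Conclusion}

For ISAC with a state helper, an informed decoder and perfect feedback, closed-loop encoding lowers the helper rate by at most a factor of two relative to the open-loop bound $\rho^*$, and this factor is sharp. On the extremal channels, the helper pays for the more expensive of the two tasks and the other is served at no extra rate.

Two questions remain open. We have not determined the closed-loop region of a general channel. For lossy sensing, our universal bound compares $\cl$ with $\rho^*$, and we do not know whether it also holds with $\ol$ in place of $\rho^*$.

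\begin{thebibliography}{99}
\bibitem{kobayashi} M. Kobayashi, G. Caire, and G. Kramer, ``Joint state sensing and communication: Optimal tradeoff for a memoryless case,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{sturma} T. Sturma and M. Wigger, ``Typicality with feedback,'' arXiv:2507.16384, 2025.
\bibitem{chen} Y. Chen, H. Boche, T. J. Oechtering, and M. Skoglund, ``Integrated sensing and communication with distributed rate-limited helpers,'' arXiv:2502.09166, 2025.
\bibitem{rosenzweig} A. Rosenzweig, Y. Steinberg, and S. Shamai, ``On channels with partial channel state information at the transmitter,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 5, 2005.
\bibitem{permuter} H. H. Permuter and T. Weissman, ``Source coding with a side information `vending machine','' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 7, 2011.
\bibitem{choudhuri} C. Choudhuri and U. Mitra, ``How useful is adaptive action?'' in \emph{Proc. IEEE GLOBECOM}, 2012.
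\bibitem{gorle} A. Gorle, M. Ho, and T. Weissman, ``Feedback can increase capacity of a DMC with one-step state lookahead at the encoder,'' arXiv:2612.32614, 2026.
\bibitem{shannon} C. E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol. 1, 1961.
\bibitem{dueck} G. Dueck, ``The capacity region of the two-way channel can exceed the inner bound,'' \emph{Inf. Control}, vol. 40, no. 3, 1979.
\bibitem{schalkwijk} J. P. M. Schalkwijk, ``The binary multiplying channel: A coding scheme that operates beyond Shannon's inner bound region,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, no. 1, 1982.
\bibitem{zhang} Z. Zhang, T. Berger, and J. P. M. Schalkwijk, ``New outer bounds to capacity regions of two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, no. 3, 1986.
\bibitem{beaver} D. Beaver, ``Precomputing oblivious transfer,'' in \emph{Proc. CRYPTO}, 1995.
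\bibitem{naor} M. Naor and B. Pinkas, ``Oblivious transfer and polynomial evaluation,'' in \emph{Proc. ACM STOC}, 1999.
\bibitem{chor} B. Chor and O. Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol. 17, no. 2, 1988.
\bibitem{kosut} O. Kosut, M. Effros, and M. Langberg, ``Perfect vs. independent feedback in the multiple-access channel,'' in \emph{Proc. IEEE ISIT}, 2023.
\end{thebibliography}

\end{document}
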